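# Half of LoRA Is Enough: The Parameter Cost of Low-rank Adaptation and the Optimality of Gram Adapters

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank adaptation (LoRA) spends $r(d+d')$ parameters on a rank-$r$ update of a $d\times d'$ weight matrix. The federated scheme FLoRG trains a single matrix $A$ and uses the update $LA^\top AR$, with frozen frames $L$ and $R$. This halves the cost of a square layer, but it forces the core to be positive semidefinite. We determine how much can be saved, and at what price. For $d'\ge d$, reproducing every unit-norm rank-$r$ update to root-mean-square error $\varepsilon$ on every normalized input distribution takes
$$p=(1-\varepsilon^2)\,rd+r^2/\varepsilon^2$$
parameters. The formula holds for $p\ge rd/2$, up to an additive $O(\sqrt{r\log d/d})$ in $\varepsilon$. The lower bound covers every adapter whose two rank-$r$ factors are affine in the parameters. Gram adapters with random frames attain it, and their guarantee extends to deep nonlinear networks. In particular, FLoRG's adapter has error $(1+o(1))(r/d)^{1/4}$ when $r\log^2 d=o(d)$, which is optimal including the constant. Any adapter of the same size that supports error-free averaging has error at least $1/2-o(1)$. Finally, in wide linearized networks with Gaussian initialization, FLoRG trains like two-factor LoRA with separate factor averaging. It keeps the saving in parameters, and it also keeps the aggregation error.

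## 1 Introduction

LoRA (Hu et al., 2022) adapts a pretrained matrix $W^0\in\mathbb R^{d\times d'}$ by adding a product of two thin factors. In federated learning, the clients transmit these factors in every round, so their size is the communication cost. The product also complicates aggregation, since an average of products differs from the product of the averages.

One remedy freezes a factor (Sun et al., 2024). Averaging is then exact, but the update can read only a few fixed input directions. Meng et al. (2026) proposed another remedy, FLoRG, which ties the two factors together:
$$\widehat\Delta=LA^\top AR,\qquad A\in\mathbb R^{r\times k}.\tag{1}$$
Here $L$ and $R$ are frozen semi-orthogonal matrices. The server averages the Gram matrices $A^\top A$ and returns to rank $r$ by Procrustes alignment. In their experiments, FLoRG matches or exceeds two-factor schemes with half as many parameters.

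This success is puzzling. For a square layer, (1) is a fixed rotation of a positive semidefinite (PSD) matrix. It misses almost every rank-one update, and it stays at distance one from some of them. Meng et al. ask how to design a low-rank parameterization that adapts to any pretrained matrix and supports error-free aggregation, but they do not analyze what (1) can represent. We therefore study the following question: *How many parameters are needed to do what rank-$r$ LoRA does, and is a single Gram matrix the right way to spend them?*

The answer rests on an asymmetry. The output factor of an update enters the next layer as a vector, so it must be stored accurately. The input factor enters only through inner products with activations, and inner products tolerate large random errors. One matrix can hold the output factor as its main term and the input factor as a small perturbation. Random frames keep the two apart.

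Our contributions are as follows.

- We prove that a Gram adapter with random frames imitates every LoRA update of the same rank, with an explicit error (Theorem 1). The guarantee extends to deep networks and has no dependence on the number of examples (Corollary 1).
- We prove a matching lower bound for all adapters with affinely parameterized factors (Theorem 2). The threshold for vanishing error is $rd$ parameters, and Gram adapters are optimal below, at and above it.
- We identify two trade-offs. At the threshold, error $\varepsilon$ forces an update of spectral norm about $1/\varepsilon$ (Corollary 2). Error-free adapters need $\Omega(r^{1/2}d^{3/2})$ parameters to match a Gram adapter with $rd$ parameters (Proposition 1).
- We identify the wide limit of the whole FLoRG algorithm in the linearized model, including local steps and Procrustes alignment (Theorem 3).

## 2 Related Works

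**Expressive power of LoRA.** Zeng & Lee (2024) bound the rank that LoRA needs to represent a target network. Later work gives rank–error bounds for attention (Conangla Planes, 2026) and describes the exact sets of updates that various adapters reach (Li et al., 2026). The closest precursor of our upper bound is Zhu et al. (2024), who show that the two LoRA factors play different roles and that freezing a random input factor often costs little. We determine how far the input factor can be compressed, and we compare whole classes of adapters at a given budget.

**Tied and random adapters.** SingLoRA (Bensaïd et al., 2025) uses a single matrix without random frames. VeRA (Kopiczko et al., 2024) and NOLA (Koohpayegani et al., 2024) train coefficients of frozen random matrices. Cheng et al. (2026) study when random reparameterizations can be trained. Fitting a PSD matrix to input–output pairs is the PSD Procrustes problem (Gillis & Sharma, 2018). We know of no earlier approximation guarantee for (1), and of no matching lower bound for tied factors. Our tools are classical: random projections, the Nyström formula, concentration of measure, and counting sign patterns.

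**Federated fine-tuning with LoRA.** FedIT (Zhang et al., 2024) averages the factors separately. FFA-LoRA (Sun et al., 2024) freezes one factor, and FedEx-LoRA (Singhal et al., 2025) transmits a residual. Recent schemes align the factors or remove their gauge freedom (Zhang et al., 2026; Chen et al., 2026). Our training analysis uses the linearized model of fine-tuning studied by Malladi et al. (2023) and Jang et al. (2024).

## 3 Methodology

### 3.1 Gram Adapters with Random Frames

We write $\|\cdot\|$ for the spectral or Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The letter $C$ denotes absolute constants that may change between occurrences. Throughout, $d\ge2$ is the output dimension, $d'$ is the input dimension, and $1\le r\le\min\{d,d'\}$.

A *task* is a pair $(\Delta,\Sigma)$. The target update $\Delta\in\mathbb R^{d\times d'}$ has rank at most $r$ and $\|\Delta\|\le1$. The input second moment $\Sigma=\mathbb E[xx^\top]$ has trace at most one. An *adapter* is a set $\mathcal W$ of updates. It may be random and may depend on $W^0$, but it is chosen without knowledge of the task. Its error is
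$$\operatorname{err}(\mathcal W)=\sup_{(\Delta,\Sigma)}\Big(\mathbb E_{\mathcal W}\inf_{\widehat\Delta\in\mathcal W}\big\|(\widehat\Delta-\Delta)\Sigma^{1/2}\big\|_F^2\Big)^{1/2}.$$
The squared norm here equals $\mathbb E_x\|\widehat\Delta x-\Delta x\|^2$.

For a budget of $p$ parameters, define
$$\rho=\frac rd,\qquad \delta=1-\frac p{rd},\qquad \Psi=\frac{\delta+\sqrt{\delta^2+4\rho}}2 .\tag{2}$$
Thus $\Psi(\Psi-\delta)=\rho$. The equation $\Psi=\varepsilon^2$ is equivalent to $p=(1-\varepsilon^2)rd+r^2/\varepsilon^2$.

The *Gram adapter of width $k$* is the set of updates (1), and it has $p=rk$ parameters. The frames $L\in\mathbb R^{d\times k}$ and $R\in\mathbb R^{k\times d'}$ are independent. Each is uniformly distributed among matrices with orthonormal columns if it is tall, and with orthonormal rows if it is wide. FLoRG takes $k=\min\{d,d'\}$, whereas we allow any width.

Write the target as $\Delta=UV^\top$ with $V^\top V=I_r$ and $\|U\|\le1$. We encode it in three steps.

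**(i) Locating the input factor.** Let $c=\max\{1,d'/k\}^{1/2}$ and $Y=cRV$. Let $P_Y$ be the orthogonal projector onto the range of $Y$. Let $P=L^\top L$, which is also an orthogonal projector.

**(ii) Superposing the two factors.** For weights $\mu,\nu>0$, set
$$M=\mu P+\nu(I-P),\qquad Z=(I-P_Y)L^\top U+MY.\tag{3}$$
The first term stores the output factor, and the second stores the input factor. The weight $\mu$ is small because this part of $Y$ is visible at the output. The part in the kernel of $L$ is invisible, so $\nu$ can be large.

**(iii) Completing to a Gram matrix.** The matrix $\Gamma=Z^\top Y=Y^\top MY$ is positive definite. Set
$$Q=Z\Gamma^{-1}Z^\top,\qquad A=\sqrt c\,\Gamma^{-1/2}Z^\top.\tag{4}$$
Then $\widehat\Delta=cLQR$ and $\widehat\Delta V=LZ$. A small $\mu$ makes $LZ$ close to $U$. It also makes $Q$ large, but inputs orthogonal to $V$ meet $Q$ only after a random rotation.

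Balancing these two effects gives the following theorem, whose proof is in Appendix A.1.

**Theorem 1.** (Upper Bound) *Let $k\ge d/2$ and $p=rk$. For every $\Delta$ of rank at most $r$, there is a matrix $A$, depending only on $\Delta$, $L$ and $R$, such that for every fixed $x\in\mathbb R^{d'}$,*
$$\Big(\mathbb E_{L,R}\big\|LA^\top ARx-\Delta x\big\|^2\Big)^{1/2}\le\Big(\sqrt\Psi+C\sqrt{\frac{r+\log d}{d}}\Big)\|\Delta\|\,\|x\|.\tag{5}$$

For $k=d$, the leading term is $(r/d)^{1/4}$. The input dimension does not appear.

### 3.2 Theoretical Analysis

We first pass from one layer to a network. Consider the computation
$$h_j=\Phi_j\big(h_{j-1},\,(W_j^0+\Delta_j)X_j(h_{j-1})\big),\qquad j=1,\dots,J,$$
with input $h_0$ and output $h_J$. The state $h_j$ may contain all earlier activations, so skip connections are allowed. The columns of $X_j$ are the token inputs to the $j$-th adapted matrix.

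**Assumption 1.** (Bounded Inputs and Lipschitz Target) *We have $\|X_j(h)\|_F\le b_j$ for all $h$. In the network with target updates $\Delta_1,\dots,\Delta_J$, the output is a $\Lambda_j$-Lipschitz function of the second argument of $\Phi_j$ in Frobenius norm, for every fixed first argument.*

**Corollary 1.** (Deep Networks) *Under Assumption 1, give each layer an independent Gram adapter as in Theorem 1, with the same rank as its target update. Let $\varepsilon_j$ be the factor in parentheses on the right of (5) for layer $j$. There are adapter parameters whose network output $\widehat h_J$ satisfies, for every input distribution independent of the frames,*
$$\big(\mathbb E\|\widehat h_J-h_J\|^2\big)^{1/2}\le\sum_{j=1}^J\Lambda_jb_j\|\Delta_j\|\,\varepsilon_j .$$

The proof is in Appendix A.2. Only the Lipschitz constants of the target network appear. This matters because the Gram updates have large norms.

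We next ask whether another way of tying or compressing the factors does better. A *factored adapter* with $p$ parameters and inner dimension $s$ is a subset of
$$\big\{B(\theta)\,K\,B'(\theta)^\top:\ \theta\in\mathbb R^p,\ K\in\mathbb R^{s\times s}\big\},$$
where $B:\mathbb R^p\to\mathbb R^{d\times s}$ and $B':\mathbb R^p\to\mathbb R^{d'\times s}$ are affine maps. The core $K$ is not counted in the budget. LoRA, FFA-LoRA, SingLoRA, VeRA, NOLA and FLoRG all have this form.

The lower bound uses two lemmas, proved in Appendices A.3 and A.4. In both, $d'=d$ and $r\le s\le d$, and the adapter is fixed. For $G=(G_1,G_2)\in(\mathbb R^{s\times r})^2$, let $\Pi_G$ be the orthogonal projector onto
$$\operatorname{span}\big\{\big(B(\theta)G_1,\ B'(\theta)G_2\big):\theta\in\mathbb R^p\big\}\subseteq(\mathbb R^{d\times r})^2 .$$
Its rank is at most $p+1$.

**Lemma 1.** *The family $\{\Pi_G\}$ contains a $4d^{-4}$-net in spectral norm with at most $d^{Crs}$ elements.*

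**Lemma 2.** *Let $U,V\in\mathbb R^{d\times r}$ be independent uniformly random matrices with orthonormal columns. Let $\tau=C_0\sqrt{s\log d/d}$ for a sufficiently large absolute constant $C_0$. With probability at least $1-1/d$, every update $\widehat\Delta$ of the adapter and every $\beta>0$ with $\beta\ge-\delta$ satisfy*
$$\Big(\frac1r\|\widehat\Delta V-U\|_F^2+\frac{\beta^2}r\|\widehat\Delta^\top U\|_F^2\Big)^{1/2}\ge\sqrt{\delta+2\beta}-2\beta-16\tau .\tag{6}$$

Our main theorem follows, with the proof in Appendix A.5.

**Theorem 2.** (Parameter Cost of Low-rank Adaptation) *Let $d'\ge d\ge s\ge r$. Every random factored adapter with $p$ parameters and inner dimension $s$ satisfies*
$$\operatorname{err}(\mathcal W)\ge\sqrt\Psi-C\sqrt{s\log d/d}.$$
*If $\lfloor p/r\rfloor\ge d/2$, the Gram adapter of width $\lfloor p/r\rfloor$ satisfies*
$$\operatorname{err}(\mathcal W)\le\sqrt\Psi+C\sqrt{r\log d/d}.$$

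The bounds agree to a factor $1+o(1)$ whenever $\Psi\gg s\log d/d$. The function $\Psi$ has three regimes:
$$\Psi\approx\begin{cases}1-p/(rd), & rd-p\gg r\sqrt{rd},\\[2pt] \sqrt{r/d}, & |p-rd|\ll r\sqrt{rd},\\[2pt] r^2/(p-rd), & p-rd\gg r\sqrt{rd}.\end{cases}$$
Removing a fixed fraction of FLoRG's parameters therefore causes a constant error. At FLoRG's budget, no factored adapter with $s=o(\sqrt{rd}/\log d)$ improves even the leading constant.

Lemma 2 also shows what the saving costs.

**Corollary 2.** (Price of the Saving) *Suppose $p\le rd$ and $0<\varepsilon\le1$. On the event of Lemma 2, every update with $\|\widehat\Delta V-U\|_F\le\varepsilon\sqrt r$ satisfies*
$$\varepsilon^2\|\widehat\Delta\|^2\ge1-C(\varepsilon+\tau/\varepsilon).$$

So an accurate half-size adapter amplifies some input by about $1/\varepsilon$. It cannot be accurate on all inputs simultaneously.

We now turn to aggregation. Call an adapter *error-free* if it is a convex set and is the image of a locally Lipschitz map on $\mathbb R^p$. Convexity says that every weighted average of client updates is again an update of the adapter.

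**Proposition 1.** (Error-free Adapters) *For $d'\ge d$, every random error-free adapter satisfies*
$$\operatorname{err}(\mathcal W)\ge\frac{1-\sqrt{p+1}/d}{1+\sqrt{(p+1)/(rd)}} .$$

There is no restriction on the rank here. Corollary 2 and Proposition 1 are proved in Appendix A.6.

Finally, we consider training. After local steps, FLoRG forms $Q=\frac1N\sum_nA_n^\top A_n$ from its $N$ clients. It factors $Q=\tilde A^\top\tilde A$ and multiplies $\tilde A$ by the polar factor of $A\tilde A^\top$, where $A$ is the previous global matrix. When $AQA^\top$ is invertible, this gives
$$A^+=(AQA^\top)^{-1/2}AQ.\tag{7}$$
If $Q$ has rank greater than $r$, this step cannot preserve $Q$. The new Gram matrix is the Nyström approximation $QA^\top(AQA^\top)^{-1}AQ$.

**Assumption 2.** (Linearized Model) *An example is a pair $(G,\ell)$ with $G\in\mathbb R^{d\times d}$ and $\|G\|_F\le1$. An update $\widehat\Delta$ has prediction $\langle G,\widehat\Delta\rangle$ and loss $\ell(\langle G,\widehat\Delta\rangle)$. The derivative $\ell'$ is $1$-Lipschitz and $|\ell'(0)|\le1$. The examples are independent of the frames and the initialization.*

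The loss may be nonconvex, and the clients' data may differ arbitrarily.

**Theorem 3.** (Wide Limit of FLoRG) *Let $d=d'=k$ and suppose Assumption 2 holds. Fix $r$, $N$, the numbers of rounds and local SGD steps, the step size $\eta$, and $\sigma>0$. Run the following algorithms on the same examples:*

1. *FLoRG, with uniformly random frames and independent $\mathcal N(0,\sigma^2)$ initial entries in $A$;*
2. *rank-$r$ LoRA with separate factor averaging, with independent $\mathcal N(0,\sigma^2)$ initial entries in both factors.*

*The runs can be coupled so that, at every client and server iterate, their predictions on any given test example differ by $O_P(d^{-1/2})$.*

Here $O_P$ means bounded in probability as $d\to\infty$, uniformly over the examples. The proof is in Appendix A.7.

In this regime, tying the factors has no effect on learning, and Gram aggregation does not remove the aggregation error. For example, take $r=1$ and two clients, each making one step with $G=e_1e_1^\top$. Let their losses have $\ell'\equiv1$ and $\ell'\equiv-1$. If $y$ is the initial prediction, the exact aggregate predicts $(1+\eta^2)y+o_P(1)$. The model that FLoRG broadcasts predicts $y+o_P(1)$.

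## 4 Comparison with Baseline Schemes

We report no experiments. Table 1 compares the proved guarantees.

**Table 1:** Square layers with $r\log^2d=o(d)$.

| Adapter | Parameters | Error |
|---|---|---|
| LoRA | $2rd$ | $0$ |
| Gram adapter, $k=d$ | $rd$ | $(1+o(1))(r/d)^{1/4}$ |
| Any factored adapter, $s=r$ | $rd$ | $\ge(1-o(1))(r/d)^{1/4}$ |
| Any factored adapter, $s=r$ | $(1-\delta)rd$, fixed $\delta>0$ | $\ge\sqrt\delta-o(1)$ |
| Any error-free adapter, e.g. FFA-LoRA | $rd$ | $\ge1/2-o(1)$ |

**Impact of the layer shape.** The width should follow the output dimension. If $d'>d$, FLoRG's choice $k=d$ is at the threshold and saves more than half of LoRA's parameters. If $d'<d$, its choice $k=d'$ confines all outputs to the range of $L$. The squared error is then at least $1-d'/d$. Taking $k=d$ removes this loss.

**Limitations.** The error is measured against $\|\Delta\|\|x\|$. Theorem 1 is therefore informative when the update reads directions that carry a substantial share of the input energy, and not for isotropic inputs. Its leading term decays slowly, and equals about $0.21$ for $r=8$ and $d=4096$. Theorem 2 gives no information for inner dimensions near $d$. Theorem 3 concerns a fixed number of SGD steps, with both LoRA factors initialized at random. We do not prove that training finds the parameters of Corollary 1 in a nonlinear network.

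## 5 Conclusion

We determined the number of parameters that a factored adapter needs in order to imitate rank-$r$ LoRA. The threshold is $rd$, and a Gram matrix between random frames attains the optimal error on both sides of it. This explains why FLoRG's PSD constraint can be harmless. The saving requires updates of large norm, and it is incompatible with error-free averaging. In the wide linearized regime, FLoRG reproduces ordinary federated LoRA with half the communication.

## A Appendix

### A.1 Proof of Theorem 1

By scaling, assume $\|\Delta\|\le1$. In this proof, set
$$\tau=\sqrt{(r+\log d)/d},\qquad e=(\sqrt\Psi+C_1\tau)^2,$$
where $C_1$ is a large absolute constant. The choice $A=0$ has error at most $\|x\|$. We may therefore assume that $e\le1$ and that $\tau$ is smaller than a constant depending on $C_1$. The constants $C$ in the estimates below do not depend on $C_1$. Since $e\ge\Psi$,
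$$e(e-\delta)\ge\rho.\tag{8}$$
Use (3) and (4) with $\mu=\sqrt{e-\max\{\delta,0\}}$ and $\nu=e^{-1/2}$.

**A good event.** We use the following standard fact. Let $\Pi$ be a uniformly random rank-$m$ projector in $\mathbb R^n$, with $n\ge d/2$. Let $W$ be a fixed $n\times r$ matrix with orthonormal columns. With probability at least $1-d^{-3}$, all $r$ singular values of $\Pi W$ lie within $C\sqrt{(r+\log d)/n}$ of $\sqrt{m/n}$. To see this, fix $\Pi$ instead and write $W=H(H^\top H)^{-1/2}$ with $H$ Gaussian. Then apply the Gaussian singular value bounds of Davidson & Szarek (2001) to $H$ and $\Pi H$.

The range of $Y$ is uniformly distributed and independent of $L$. Hence the following hold on an event determined by $(L,Y)$, of probability at least $1-Cd^{-3}$:

- (a) The singular values of $Y$ lie within $C\tau$ of $1$, and $\|P_YL^\top U\|\le C\tau$.
- (b) If $k\le d$, then $\|(I-LL^\top)U\|\le\sqrt\delta+C\tau$ and $\|L^\top U\|\le\sqrt{k/d}+C\tau$.
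- (c) If $k>d$, the singular values of $(I-P)Y$ lie within $C\tau$ of $\sqrt\xi$, where $\xi=1-d/k$.

Outside this event, set $A=0$. This contributes at most $C\tau^2\|x\|^2$ to the mean squared error.

**Splitting the input.** Write $x=VV^\top x+y$ with $V^\top y=0$. The law of $R$ is invariant under orthogonal input maps that fix $V$. Thus $cRy$ has conditional mean zero given $(L,Y)$. Moreover,
$$\mathbb E\big[(cRy)(cRy)^\top\mid L,Y\big]\preceq\frac{\|y\|^2}{k-r}I .$$
Indeed, if $d'\le k$, then $Ry$ is uniform on a sphere in the orthogonal complement of the range of $Y$. If $d'>k$, the same invariance and $RR^\top=I$ give the bound $c^2\|y\|^2I/(d'-r)$, and $c^2/(d'-r)\le1/(k-r)$.

The matrix $Q$ depends only on $(L,Y)$, and $\widehat\Delta V=LZ$. Therefore
$$\mathbb E\big[\|(\widehat\Delta-\Delta)x\|^2\mid L,Y\big]\le\alpha_1^2\|V^\top x\|^2+\alpha_2^2\|y\|^2,$$
where
$$\alpha_1=\|LZ-U\|,\qquad \alpha_2=\frac{\|LQ\|_F}{\sqrt{k-r}}\le\sqrt{\frac r{k-r}}\;\frac{\|LZ\|\,\|Z\|}{\lambda_{\min}(\Gamma)} .$$
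It suffices to prove $\alpha_1,\alpha_2\le\sqrt e+C\tau$.

**Case $k\le d$.** Here $P=I$, and
$$LZ-U=-(I-LL^\top)U+\mu LY-LP_YL^\top U .$$
The first two terms have orthogonal ranges. By (a) and (b),
$$\alpha_1\le\sqrt{\delta+\mu^2}+C\tau=\sqrt e+C\tau .$$
The two terms of $Z$ in (3) also have orthogonal ranges, so $\|LZ\|^2=\|Z\|^2\le k/d+\mu^2+C\tau$. In addition, $\lambda_{\min}(\Gamma)\ge\mu(1-C\tau)$. Since $1/2\le k/d\le1$,
$$\alpha_2\le(1+C\tau)\big(\sqrt\rho/\mu+\sqrt{2\rho}\,\mu\big)\le\sqrt e+C\tau .$$
The last step uses (8), $\mu\le1$ and $\sqrt\rho\le\tau$.

**Case $k>d$.** Here $\Psi\le\sqrt\rho\le\tau$, so $e\le3\tau$. Since $LL^\top=I$ and $L(I-P)=0$,
$$LZ-U=\sqrt e\,LY-LP_YL^\top U .$$
Thus $\alpha_1\le\sqrt e+C\tau$ and $\|PZ\|=\|LZ\|\le1+\sqrt e+C\tau$. Also,
$$(I-P)Z=e^{-1/2}(I-P)Y-(I-P)P_YL^\top U .$$
Put $g=\sqrt{e+\xi}$. By (a), (c) and $e\le3\tau$,
$$\sqrt e\,\|Z\|\le\big(e\|PZ\|^2+e\|(I-P)Z\|^2\big)^{1/2}\le g+C\tau .$$
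Next, $\sqrt e\,\Gamma=eY^\top Y+(1-e)Y^\top(I-P)Y$, which gives
$$\sqrt e\,\lambda_{\min}(\Gamma)\ge(g-C\tau)^2 .$$
As $g\ge C_1\tau$ and $C_1$ is large, we obtain $\|Z\|/\lambda_{\min}(\Gamma)\le(1+C\tau/g)/g$. By (8),
$$\frac r{kg^2}=\frac r{ke+k-d}\le\frac\rho{e-\delta}\le e .$$
Combining these estimates, and using $\sqrt e\le g$ and $e\le3\tau$, gives
$$\alpha_2\le\sqrt e\,(1+C\tau)(1+\sqrt e+C\tau)(1+C\tau/g)\le\sqrt e+C\tau .$$
This proves (5). ∎

### A.2 Proof of Corollary 1

Choose each $A_j$ by Theorem 1. Let $F_j$ be the output of the network that uses Gram updates in layers $1,\dots,j$ and target updates afterwards. The networks $F_j$ and $F_{j-1}$ have the same state $\widehat h_{j-1}$ before layer $j$. Assumption 1 gives
$$\|F_j-F_{j-1}\|\le\Lambda_j\big\|(\widehat\Delta_j-\Delta_j)X_j(\widehat h_{j-1})\big\|_F .$$
The state $\widehat h_{j-1}$ is independent of the frames of layer $j$. Condition on it and apply (5) to each column. This yields
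$$\big(\mathbb E\|F_j-F_{j-1}\|^2\big)^{1/2}\le\Lambda_jb_j\|\Delta_j\|\varepsilon_j .$$
Summing over $j$ with Minkowski's inequality proves the claim. ∎

### A.3 Proof of Lemma 1

We use the following bound (Warren, 1968; Pollack & Roy, 1993). A list of $m_1$ real polynomials of degree at most $D$ in $m_2\le m_1$ variables realizes at most $(CDm_1/m_2)^{m_2}$ sign patterns in $\{-,0,+\}^{m_1}$.

Let $n=rd\le d^2$. The range of $\Pi_G$ is the column space of a $2n\times(p+1)$ matrix $T_G$ whose entries are linear in $G$. For $\zeta>0$, put
$$\Pi_{G,\zeta}=I-\zeta(T_GT_G^\top+\zeta I)^{-1}.$$
This matrix tends to $\Pi_G$ as $\zeta\downarrow0$. Its entries lie in $[-1,1]$. Each entry is a ratio of polynomials of degree at most $4n$ in the $2rs+1$ variables $(G,\zeta)$, with positive denominator.

Compare each entry with each point of a grid of mesh $d^{-6}$ in $[-1,1]$. These comparisons are the signs of at most $d^{C}$ polynomials, so they have at most $d^{Crs}$ joint outcomes. Two matrices with the same outcome differ by at most $d^{-6}$ in each entry, and hence by at most $2d^{-4}$ in spectral norm.

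It follows that $d^{Crs}$ closed balls of radius $2d^{-4}$ cover all the $\Pi_{G,\zeta}$, and therefore all their limits $\Pi_G$. Choose one $\Pi_G$ from each ball that contains one. ∎

### A.4 Proof of Lemma 2

If $\tau\ge1$, the right side of (6) is negative. We may thus assume that $r<d$ and that $d$ is large. For a projector $\Pi=\Pi_G$ with diagonal blocks $\Pi_{11}$ and $\Pi_{22}$, define
$$a=\frac{\operatorname{tr}(I-\Pi_{11})}{rd},\qquad b=\frac{\operatorname{tr}\Pi_{22}}{rd}.$$
Since $\operatorname{tr}\Pi\le p+1$,
$$\delta\le a-b+\tau^2 .\tag{9}$$

**Uniform concentration.** For a $1$-Lipschitz function $f$ of $U$ in Frobenius norm, concentration on $SO(d)$ gives $\Pr(|f-\mathbb Ef|>t)\le2e^{-dt^2/C}$ (Meckes, 2019, Chapter 5). Also, $U$ has mean zero and covariance $I/d$ as a vector in $\mathbb R^{rd}$. Consequently, for a linear contraction $T$ and $t\ge1$,
$$\big|\,\|TU\|-\|T\|_F/\sqrt d\,\big|\le C\sqrt{t/d}$$
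with probability at least $1-2e^{-t}$.

Apply this to $U\mapsto(I-\Pi)(U,0)$ and to $V\mapsto\Pi(0,V)$. Conditionally on $V$, apply concentration to the mean-zero linear function $U\mapsto\langle(U,0),\Pi(0,V)\rangle$, whose Lipschitz constant is at most $\|\Pi(0,V)\|$. Take $t=Crs\log d$ and a union bound over the net of Lemma 1. With probability at least $1-1/d$,
$$\begin{aligned}\|(I-\Pi)(U,0)\|&\ge\sqrt r\,(\sqrt a-\tau),\\ \|\Pi(0,V)\|&\le\sqrt r\,(\sqrt b+\tau),\\ |\langle(U,0),\Pi(0,V)\rangle|&\le r\tau(\sqrt b+\tau).\end{aligned}\tag{10}$$
Passing from the net to an arbitrary $\Pi_G$ changes $\sqrt a$ and $\sqrt b$ by at most $2d^{-2}$. It changes the left sides by at most $4d^{-4}\sqrt r$, $4d^{-4}\sqrt r$ and $4d^{-4}r$, respectively. Enlarging $C_0$ absorbs these errors, so (10) holds for all $G$.

**The deterministic step.** Let $\widehat\Delta=B(\theta)KB'(\theta)^\top$, and set
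$$w=(\widehat\Delta V-U,\ \beta\widehat\Delta^\top U).$$
Then $(U,0)+w$ lies in the range of $\Pi=\Pi_G$, where $G_1=KB'(\theta)^\top V$ and $G_2=\beta K^\top B(\theta)^\top U$. Define
$$\omega_1=\frac{\|(I-\Pi)w\|}{\sqrt r},\qquad\omega_2=\frac{\|\Pi w\|}{\sqrt r},\qquad\omega=\sqrt{\omega_1^2+\omega_2^2}.$$
The left side of (6) is $\omega$.

Since $(I-\Pi)w=-(I-\Pi)(U,0)$, we have $\sqrt a\le\omega_1+\tau$. Next, $\operatorname{tr}(U^\top\widehat\Delta V)\ge r(1-\omega)$ by the Cauchy–Schwarz inequality. On the other hand, (10) gives
$$\beta\operatorname{tr}(U^\top\widehat\Delta V)=\langle(U,0)+w,\ \Pi(0,V)\rangle\le r(\tau+\omega_2)(\sqrt b+\tau).$$
Therefore
$$2\beta(1-\omega)\le(\omega_2+\tau)^2+(\sqrt b+\tau)^2 .$$
Add (9) and write $S=\delta+2\beta$. The terms equal to $b$ cancel, leaving
$$S-\omega^2\le2\beta\omega+2\tau(\omega_1+\omega_2+\sqrt b)+4\tau^2 .\tag{11}$$

We may assume $\omega,\tau\le\sqrt S$, since otherwise (6) is immediate. The condition on $\beta$ gives $|\delta|\le S$. By (9), it follows that $\sqrt b\le2\sqrt S+2\tau$. The right side of (11) is then at most $(2\beta+16\tau)\sqrt S$. Finally,
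$$\sqrt S-\omega\le(S-\omega^2)/\sqrt S\le2\beta+16\tau .\qquad∎$$

### A.5 Proof of Theorem 2

For the upper bound, average (5) over the input distribution. Rounding the width changes $\delta$ by at most $1/d$, and hence changes $\sqrt\Psi$ by at most $d^{-1/2}$.

For the lower bound, restrict the inputs to $d$ coordinates, so that we may take $d'=d$. Set
$$\beta=\Psi-\delta=\rho/\Psi,\qquad S=\delta+2\beta=\Psi+\beta,\qquad\gamma=\Psi/S .$$
With $U$ and $V$ as in Lemma 2, consider the random task
$$\Delta=UV^\top,\qquad\Sigma=\frac\gamma rVV^\top+\frac{1-\gamma}dI .\tag{12}$$
Our choices give $(1-\gamma)/d=\gamma\beta^2/r$. Hence
$$\begin{aligned}\|(\widehat\Delta-\Delta)\Sigma^{1/2}\|_F^2&=\frac\gamma r\|\widehat\Delta V-U\|_F^2+\frac{1-\gamma}d\|\widehat\Delta-\Delta\|_F^2\\&\ge\frac\gamma r\Big(\|\widehat\Delta V-U\|_F^2+\beta^2\|\widehat\Delta^\top U-V\|_F^2\Big).\end{aligned}$$
Apply Lemma 2 and the triangle inequality, using $\|\beta V\|_F=\beta\sqrt r$. With probability at least $1-1/d$, every update satisfies
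$$\|(\widehat\Delta-\Delta)\Sigma^{1/2}\|_F\ge\sqrt\gamma\,(\sqrt S-3\beta-16\tau)\ge\sqrt\Psi-19\tau .$$
The last step uses $\sqrt\gamma\,\beta\le\sqrt{\Psi\beta}=\sqrt\rho\le\tau$.

This holds for every fixed adapter, and the law of the task does not depend on the adapter. Average the squared error over both, and exchange the expectations. Some fixed task then has root-mean-square error at least $\sqrt{1-1/d}\,\max\{\sqrt\Psi-19\tau,0\}$. Since $\Psi\le2$, the theorem follows. ∎

### A.6 Proofs of Corollary 2 and Proposition 1

For Corollary 2, apply (6) with $\beta=\varepsilon^2$. Use $\delta\ge0$ and $\|\widehat\Delta^\top U\|_F\le\sqrt r\|\widehat\Delta\|$, and divide by $\varepsilon$. This gives
$$\big(1+\varepsilon^2\|\widehat\Delta\|^2\big)^{1/2}\ge\sqrt2-2\varepsilon-16\tau/\varepsilon ,$$
which implies the claim.

For Proposition 1, again take $d'=d$. A locally Lipschitz image of $\mathbb R^p$ has Hausdorff dimension at most $p$. A convex set has the same dimension as its affine hull. Thus the adapter spans a linear space of dimension at most $p+1$. Let $\Pi$ be the projector onto this space. The rest is the usual averaging argument for linear widths.

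Let $q=\sqrt{(p+1)/(rd)}$, and use the task (12) with $\gamma=1/(1+q)$. By isotropy, $\mathbb E\|\Pi\Delta\|_F^2\le r(p+1)/d^2$. For the best update in the linear span, put
$$e_1=\|\widehat\Delta V-U\|_F^2/r,\qquad e_2=\|\widehat\Delta-\Delta\|_F^2/d .$$
Then
$$r=\langle\Delta-\widehat\Delta,\Delta\rangle+\langle\widehat\Delta,\Pi\Delta\rangle\le r\sqrt{e_1}+(\sqrt r+\sqrt{de_2})\|\Pi\Delta\|_F .$$
Take expectations and apply the Cauchy–Schwarz inequality twice:
$$1-\frac{\sqrt{p+1}}d\le\sqrt{\mathbb Ee_1}+q\sqrt{\mathbb Ee_2}\le(1+q)\sqrt{\gamma\,\mathbb Ee_1+(1-\gamma)\,\mathbb Ee_2}.$$
The last square root is the root-mean-square error on the random task. Averaging over the adapter finishes the proof. ∎

### A.7 Proof of Theorem 3

In this proof, $a$, $u$ and $v$ denote $d\times r$ matrices, and $O_P$ bounds refer to the Frobenius norm. Put $O=LR$ and $a=R^\top A^\top$. The Gram update is $Oaa^\top$, and the LoRA update is $uv^\top$. Their SGD steps are
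$$a\leftarrow a-\eta\,\ell'(\langle Oa,Ga\rangle)\,(O^\top Ga+G^\top Oa),$$
$$(u,v)\leftarrow(u,v)-\eta\,\ell'(\langle u,Gv\rangle)\,(Gv,\ G^\top u).$$
We condition on the examples. Below, $G$ ranges over the finitely many training features and the test feature.

**The coupling.** Let $u_0,v_0$ be the independent Gaussian initial factors. Let $\hat u,\hat v$ be their polar factors, with orthonormal complements $u_\perp,v_\perp$. Take an independent uniformly random $O'\in O(d-r)$, and set
$$a_0=v_0,\qquad O=\hat u\hat v^\top+u_\perp O'v_\perp^\top .$$
Conditionally on $v_0$, the matrix $O$ is uniformly distributed. So $(O,a_0)$ has the law required by FLoRG. Both $u_0^\top u_0$ and $v_0^\top v_0$ equal $\sigma^2dI+O_P(\sqrt d)$, which gives
$$Ov_0=u_0(I+\Xi),\qquad\Xi=O_P(d^{-1/2}).$$

**Bounds for LoRA.** By their second moments, $Gv_0$, $G^\top u_0$ and $u_0^\top Gv_0$ are $O_P(1)$. For any iterate, write $u^\circ=u-u_0$ and $v^\circ=v-v_0$. We claim that
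$$u^\circ,\quad v^\circ,\quad u_0^\top u^\circ,\quad v_0^\top v^\circ\quad\text{are all }O_P(1).\tag{13}$$
If (13) holds, then $Gv$, $G^\top u$, $u_0^\top Gv$, $v_0^\top G^\top u$ and the prediction are $O_P(1)$. An SGD step therefore preserves (13). Averaging preserves it as well, so the claim follows by induction.

Let $X=O_P(1)$ be any matrix with $d$ rows that is determined by $(u_0,v_0)$. Then
$$X^\top Ov^\circ=O_P(d^{-1/2}),\qquad X^\top O^\top u^\circ=O_P(d^{-1/2}).\tag{14}$$
For the first estimate, (13) gives $\hat v^\top v^\circ=O_P(d^{-1/2})$, which handles the term $\hat u\hat v^\top$ of $O$. The term containing $O'$ has conditional second moment at most $\|X\|_F^2\|v^\circ\|_F^2/(d-r)$. The second estimate is symmetric.

**The invariant.** We prove by induction that corresponding iterates satisfy
$$a=v+O^\top u^\circ+E,\qquad E=O_P(d^{-1/2}).\tag{15}$$
This holds initially with $E=0$. Whenever it holds, we also have
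$$Oa=u+u_0\Xi+Ov^\circ+OE .$$
By (14), it follows that
$$Ga=Gv+O_P(d^{-1/2}),\qquad G^\top Oa=G^\top u+O_P(d^{-1/2}).\tag{16}$$
The difference of the predictions is
$$\langle Oa-u,\,Gv\rangle+\langle G^\top u,\,a-v\rangle+\langle G^\top(Oa-u),\,a-v\rangle .$$
The first term is $O_P(d^{-1/2})$ by (14) with $X=Gv$ and the bound on $u_0^\top Gv$. The second is $O_P(d^{-1/2})$ by (14) with $X=G^\top u$. The third is $O_P(d^{-1/2})$ by (16), since $a-v=O_P(1)$.

Thus (15) implies the conclusion of the theorem for that iterate. Together with (16) and the Lipschitz bound on $\ell'$, it also shows that an SGD step preserves (15).

**The server step.** Let $a$ be the previous global iterate. Let $a_n=a+D_n$ be the client iterates, with mean $\bar a$. For every iterate $a'$ satisfying (15), we have $a'-v_0=O_P(1)$ and
$$v_0^\top(a'-v_0)=v_0^\top v^\circ+(I+\Xi)^\top u_0^\top u^\circ+v_0^\top E=O_P(1).$$
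Consequently, $a^\top D_n=O_P(1)$ and $H:=a^\top a=\sigma^2dI+O_P(\sqrt d)$. With $Q=\frac1N\sum_na_na_n^\top$, we obtain
$$Qa=\bar aH+O_P(\sqrt d),\qquad a^\top Qa=H^2+O_P(d).$$
The inverse square root is Lipschitz near $\sigma^4I$. Rescaling by $d^2$ therefore gives $(a^\top Qa)^{-1/2}=H^{-1}+O_P(d^{-2})$. By (7),
$$a^+=Qa\,(a^\top Qa)^{-1/2}=\bar a+O_P(d^{-1/2}).$$
Relation (15) is affine in $(a,u,v)$, so it holds for $\bar a$ and the separately averaged LoRA factors. Hence it holds for $a^+$. This completes the induction. ∎
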